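# Two-Layer Affine Autoregressive Flows: a Dimension Threshold for the Likelihood Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine autoregressive flows model a density by stacking Gaussian regressions in alternating coordinate orders. Recently, Gu et al. asserted that three such layers are universal, and that the deficiency of two layers is negligible in high dimension. Their argument is a sketch, and the rigorous theory of affine flows concerns weak convergence, which does not control the likelihood. In this paper, we settle both questions. Consider densities on $[0,1]^d$ whose variation along each coordinate is at most $K$, with $4\le K\le d$ and no restriction on the dependence between coordinates. We show that the worst-case Kullback–Leibler error of two-layer flows lies between $cK/(d\log d)$ and $CK(\log d)^2/d$. This is the total error, not the error per coordinate. Thus two layers are not universal in any dimension, but they become exact as the dimension grows past the roughness of the target. For data quantized to $b$ levels, the threshold is $b\approx d$, up to logarithms. Finally, we prove that three alternating layers are universal in every dimension $d\ge3$.

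## 1 Introduction

Normalizing flows transform data into Gaussian noise by an invertible map and are trained by maximum likelihood. Affine autoregressive flows [9, 13] are among the simplest: each layer predicts a mean and a variance for every coordinate from the preceding ones, and standardizes the residual. With Transformers as predictors, they now give competitive models of high-resolution images [4, 20].

### 1.1 Depth of Affine Flows

One layer represents only densities with Gaussian conditionals. In practice several layers are stacked, and the coordinate order is reversed after each. Whether such stacks are universal was recorded as open in [14].

Gu et al. [4, Proposition 1] state that three alternating layers are universal. They also argue that two layers fail only at the last coordinate, and that this matters little in high dimension. These claims motivate their use of few flow layers.

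Their sketch treats the innovation of each coordinate as independent of the preceding data coordinates. This fails when the orders are opposite. In particular, the sketch concludes that the last conditional of a two-layer flow is Gaussian, which Theorem 3.1 shows to be false.

### 1.2 Likelihood Gap of Shallow Flows

We study the *likelihood gap*, the amount by which the best cross entropy of an architecture exceeds the differential entropy. For targets of bounded roughness, its worst-case value is as follows.

| Layers | Worst-case gap in dimension $d$ |
|---|---|
| 1 | at least of order $d$ |
| 2 | of order $1/d$, up to logarithms |
| 3 | $0$ |

The first row is elementary. The other two are proved here.

### 1.3 Related Works

The closest rigorous result is that of Koehler, Mehta and Risteski [10], who show that three affine coupling layers are universal in Wasserstein distance. Draxler et al. [3] observe that this construction has constant Jacobian, and so is not universal in Kullback–Leibler (KL) divergence. Their own theorem uses unbounded depth and a weaker criterion. The distributional guarantees for affine layers in [15, 17] concern weak convergence. We bound the KL divergence at a fixed depth and give a nearly matching lower bound.

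Another line of work enlarges the architecture, either with nonlinear scalar maps [7, 8] or with padded coordinates [11]. We use neither.

Several of our tools are borrowed. Storing information in the fine digits of a coordinate is central to [10]. Reading auxiliary randomness from the data and later restoring it is bits-back coding [5]. We also use von Neumann's rejection sampling, and a stopping-time selection in the style of Calderón and Zygmund [1].

Our contributions are three. First, we construct two-layer flows whose gap vanishes with the dimension. Second, we show that their rate is optimal up to logarithms. Third, we prove universality of three alternating layers. All proofs are in Appendix A.

## 2 Autoregressive Layers as Conditional Entropy Learners

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\gamma_k$ be the standard normal density on $\mathbb R^k$. The letters $c,C,C_0,C_1$, when used as constants, are positive and absolute.

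A *forward layer* maps $x\in\mathbb R^d$ to $y$, where
$$y_i=\frac{x_i-\mu_i(x_{<i})}{\sigma_i(x_{<i})}.$$
The *conditioners* $\mu_i$ and $\sigma_i>0$ are Borel functions. A *backward layer* uses $x_{>i}$ instead. A $T$-layer flow $F=F_T\circ\dots\circ F_1$ alternates between the two types, with $F_1$ forward. Its density $q_F$ is the density of $F^{-1}(Z)$ for $Z\sim\gamma_d$. Thus $q_F(x)$ is $\gamma_d(F(x))$ times the product of all the slopes $1/\sigma_i$.

For $X\sim p$ with finite differential entropy $h(X)$, the likelihood gap is
$$G_T(p)=\inf_F D(p\|q_F)=\inf_F\mathbb E[-\log q_F(X)]-h(X).$$
One layer consists of $d$ Gaussian regressions, each of which bounds a conditional entropy from above. Optimizing their means and variances gives
$$G_1(p)=\sum_{i=1}^d\Big(\tfrac12\mathbb E\log\big(2\pi e\operatorname{Var}(X_i\mid X_{<i})\big)-h(X_i\mid X_{<i})\Big).$$
For the uniform density on the cube this is $\frac d2\log\frac{\pi e}6\approx0.176\,d$.

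For a density on $[0,1)^d$, define its variation along coordinate $i$ by
$$V_i(p)=\sup_{t>0}\frac1t\int_{x,\;x+te_i\in[0,1)^d}|p(x+te_i)-p(x)|\,dx .$$
For smooth $p$ this equals $\int|\partial_ip|$. Let $\mathcal P_d(K)$ be the set of densities on $[0,1)^d$ with finite entropy and $\max_iV_i(p)\le K$. It includes every smooth density with $|\partial_i\log p|\le K$, as well as densities with jumps and holes.

## 3 Likelihood Gap of Two-Layer Flows

**Theorem 3.1.** (Upper Bound for Two Layers) *For $d\ge4$, $K\ge1$ and every $p\in\mathcal P_d(K)$,*
$$G_2(p)\le \frac{CK(\log d)^2}{d}.$$

Theorem 3.1 shows that a second layer turns an error that grows with $d$ into one that decays. The bound also holds for neural conditioners (Lemma A.3).

The difficulty lies in the two end coordinates. After the first layer, $y_1$ must be nearly Gaussian given the others. Meanwhile $y_d$, given the others, retains the shape of the last conditional of the data.

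We let the scale of a middle coordinate depend on a digit of an end coordinate. If the middle coordinate falls in a short window, where its density is almost constant, then the Jacobian gives that digit a prescribed distribution. Otherwise we try again with the next coordinate and a finer digit. With about $d$ trials, the windows can have length about $1/d$.

## 4 Likelihood Gap Lower Bound

**Theorem 4.1.** (Lower Bound for Two Layers) *For $d\ge2$ and $K\ge4$ there is $p\in\mathcal P_d(K)$ such that every two-layer flow satisfies*
$$\int(\sqrt p-\sqrt{q_F})^2\ge c\min\Big\{1,\frac{K}{d\log d}\Big\}.$$

The left side is at most both $D(p\|q_F)$ and $\|p-q_F\|_1$. Hence two layers are not universal in any dimension, even with arbitrary Borel conditioners. Combining the two theorems gives
$$\frac{cK}{d\log d}\le\sup_{p\in\mathcal P_d(K)}G_2(p)\le\frac{CK(\log d)^2}{d},\qquad 4\le K\le d .$$

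### 4.1 Quantized Data Model

Flows are commonly fitted to discrete data $A\in\{0,\dots,b-1\}^d$ through $X=(A+U)/b$, where $U$ is independent uniform noise on the cube [18]. Let $G(b,d)$ be the supremum of the two-layer gap of $X$ over all distributions of $A$.

**Corollary 1.** (Threshold for Quantized Data) *For $d\ge4$, we have $G(b,d)\le Cb(\log d)^2/d$. If $b\ge C_1d\log d$ is a power of two, then $G(b,d)\ge c$.*

At a fixed bit depth, high dimension therefore helps uniformly over all data distributions. This ceases to hold when the number of levels exceeds the dimension by a logarithmic factor.

## 5 Universality of Three-Layer Flows

**Theorem 5.1.** (Three Alternating Layers) *Let $d\ge3$. Then $G_3(p)=0$ for every compactly supported density $p$ with finite entropy. Consequently, three-layer flows are dense in $L^1$ among all densities on $\mathbb R^d$.*

Theorem 5.1 proves the assertion of [4] for $d\ge3$. By Theorem 4.1, the depth is optimal.

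The results also apply to learning mutual information as a difference of cross entropies [12, 19]. For a random vector $X$ and a label $Y\in[0,1)^d$, put
$$I_T=\inf_F\mathbb E[-\log q_F(Y)]-\inf_F\mathbb E[-\log q_F(Y\mid X)].$$
Both infima are over $T$-layer flows. In the second, the conditioners also receive $X$.

**Corollary 2.** (Mutual Information from Shallow Flows) *Suppose $h(Y)$ and $h(Y\mid X)$ are finite. If $d\ge3$, then $I_3=I(X;Y)$. If $d\ge4$ and the conditional densities of $Y$ lie in $\mathcal P_d(K)$ with $K\ge1$, then $|I_2-I(X;Y)|\le CK(\log d)^2/d$.*

## 6 Conclusions

We determined the worst-case likelihood gap of two alternating affine layers up to a factor of $(\log d)^3$, and showed that a third layer removes it. These are results about expressiveness. Our conditioners are very large and ill-conditioned, and we make no claim about training them. We treat one scalar per autoregressive step, as in [4, Proposition 1]. Three layers in dimension two are not covered.

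## A Missing Proofs

### A.1 Technical Lemmas

The *relative position* of a point in an interval is its image under the increasing affine map of that interval onto $[0,1)$. Let $p_N$ be the histogram obtained by averaging $p$ over the cells of side $1/N$. For a histogram, $V_i$ is the sum of the absolute interior jumps along a line in direction $i$, averaged over these lines. In particular, $V_i(p_N)\le2N$.

**Lemma A.1.** (Histograms) *If $p$ is a density on $[0,1)^d$ with finite entropy, then $D(p\|p_N)\to0$. If $p\in\mathcal P_d(K)$, then $V_i(p_N)\le K$ and $\|p-p_N\|_1\le dK/N$.*

*Proof.* We have $D(p\|p_N)=\int p\log p-\int p_N\log p_N\ge0$ and $p_N\to p$ in $L^1$. Fatou's lemma gives the first claim. For a histogram, the supremum defining $V_i$ is attained at $t=1/N$, so Jensen's inequality gives the second. Finally, $p_N$ arises by averaging one coordinate at a time. Each such averaging is an $L^1$ contraction, and it moves $p$ by at most $2N\int_0^{1/N}Kt\,dt=K/N$. ∎

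**Lemma A.2.** (Packing under a Gaussian) *For $k\ge1$ and $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. Given finitely many weights $\pi_M\in(0,\eta]$ of sum at most one, there are disjoint bounded boxes $D_M\subset\mathbb R^k$ with $|D_M|\inf_{D_M}\gamma_k\ge(1-\varepsilon)\pi_M$.*

*Proof.* Take disjoint cubes $B_1,\dots,B_r$ whose capacities $|B_j|\inf_{B_j}\gamma_k$ sum to at least $1-\varepsilon/2$. Put $\eta=\varepsilon/(2r)$. Cut consecutive slabs using capacity $(1-\varepsilon)\pi_M$, moving to the next cube whenever a slab does not fit. At most $r\eta$ is wasted, so all slabs fit. ∎

**Lemma A.3.** (Neural Conditioners) *Let $p$ be compactly supported, and let the conditioners of $F$ take finitely many values. Then $\mathbb E_p[-\log q_F]$ is a limit of the cross entropies of flows whose $\mu_i$ and $\log\sigma_i$ are ReLU networks.*

*Proof.* Approximate $\mu_i$ and $\log\sigma_i$ in the last layer by uniformly bounded continuous functions, converging almost surely under the law of that layer's input. The cross entropy converges by bounded convergence. Fix such a layer and repeat with the preceding one. This is possible because all later layers are now continuous. Finally, approximate the continuous functions by networks, uniformly on compact sets. ∎

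All conditioners constructed below take finitely many values. Where a rule does not specify them, we set $\mu_i=0$ and $\sigma_i=1$.

We use step functions below the Gaussian. For $\tau>0$ and $\mathcal J=\{-J,\dots,J-1\}$, put
$$g_j=\inf_{[\tau j,\tau(j+1)]}\varphi,\qquad \Omega=\tau\sum_{j\in\mathcal J}g_j .$$
Comparison with an integral gives $1-\tau-e^{-(\tau J)^2/2}\le\Omega\le1$. The *Gaussian partition* of $[0,1)$ consists of intervals of lengths $\tau g_j/\Omega$, indexed by $j\in\mathcal J$.

The next lemma describes rejection trials made with Gaussian variables. Let $\psi(0),\dots,\psi(N-1)$ be positive numbers with average $1$ and maximum $H$. For integers $n,m\ge1$, put
$$\kappa=\min\{1,\sqrt{H/n}\},\qquad a(t)=\frac{\kappa\psi(t)}{Hm},\qquad \omega_a(\zeta)=\inf_{\xi\in[\zeta,\zeta+1]}a\varphi(a\xi).$$
A *record* is a tuple $\alpha=(r,t_1,\dots,t_{r-1},\zeta_1,\dots,\zeta_n)$. Here $t_k\in\{0,\dots,N-1\}$, $\zeta_k\in\mathbb Z$, and $r\le n$ is the first index with $0\le\zeta_r<m$. Its weight is
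$$W(\alpha)=\prod_{k<r}\frac{\omega_{a(t_k)}(\zeta_k)}{N}\cdot\frac{\kappa\varphi(\kappa)}{Hm}\cdot\prod_{k>r}\omega_{1/m}(\zeta_k).$$

**Lemma A.4.** (Gaussian Rejection Trials) *For some $m$, there is a finite set of records whose total weight $S$ satisfies $1/S\le1+C_0H/n$.*

*Proof.* Let $\beta'=N^{-1}\sum_t(\Phi(\kappa\psi(t)/H)-\frac12)$. Then $\kappa\varphi(\kappa)/H\le\beta'\le\kappa\varphi(0)/H$. As $m\to\infty$, Riemann sums show that the total weight of all records tends to
$$\frac{\kappa\varphi(\kappa)}{H}\sum_{r=1}^n(1-\beta')^{r-1}\ge e^{-\kappa^2/2}\big(1-e^{-n\kappa\varphi(1)/H}\big).$$
Now use $(1-e^{-x})^{-1}\le1+\min\{1/x,2/x^2\}$. In both cases $H\le n$ and $H>n$, the reciprocal of the right side is at most $1+CH/n$. Take $C_0>C$, then $m$ large, and then a large finite set of records. ∎

### A.2 Proof of Theorem 3.1

Let $n=d-3$, $\tau=1/d$ and $J=\lceil d\sqrt{2\log d}\,\rceil$. Then $\Omega\ge1-2/d$. The average $\bar g=\Omega/(2J\tau)$ of the $g_j$ is at least $c/\sqrt{\log d}$. Put
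$$\lambda=\min\Big\{1,\frac{2\log d}{n\bar g}\Big\},\qquad\beta=\frac{\lambda\bar g}{1+\lambda}.$$
Fix a large $N$ and numbers $w_3,\dots,w_{d-1}\in[-\lambda,1]$, which will be randomized in Step 5. Extend $p_N$ by zero outside the cube. For $x\in[0,1)^d$, write $c_i=\lfloor Nx_i\rfloor$.

**Step 1: trials and labels.** Let $j$ be the index of $Nx_1-c_1$ in the Gaussian partition, and let $u_3$ be its relative position in that interval. Define digits $s_i\in\mathcal J$ and remainders $u_{i+1}\in[0,1)$ by
$$2Ju_i-J=s_i+u_{i+1},\qquad 3\le i<d.$$
Under Lebesgue measure on any cell, these digits are independent and uniform.

Let $I$ be the first $i\in\{3,\dots,d-1\}$ with $x_i\in[w_i,w_i+\lambda g_{s_i})$, and let $I=d$ if there is none. The *label* of $x$ is
$$\ell=\big(I,\ s_3,\dots,s_{I-1},\ (c_i)_{i<d,\,i\ne I}\big).$$
It depends only on $x_{<d}$. Define
$$\tilde p(x)=\frac1N+\begin{cases}\lambda^{-1}\int_{w_I}^{w_I+\lambda}p_N(x)\,dx_I,&I<d,\\ p_N(x),&I=d.\end{cases}$$
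This is a function of $(\ell,c_d)$. Write it as $A_\ell\psi_\ell(c_d)$, where $\psi_\ell$ has average $1$. Apply Lemma A.4 to each $\psi_\ell$, obtaining a finite set of records of total weight $S_\ell$. Put
$$\nu_\ell=\begin{cases}\lambda\bar g\,N^{-(d-2)}(2J)^{-(I-3)},&I<d,\\ 5N^{-(d-1)}(2J)^{-n},&I=d,\end{cases}\qquad Z=\sum_\ell\frac{\nu_\ell A_\ell}{S_\ell},$$
where the sum is over the labels that occur.

**Step 2: the forward layer.** Set
$$y_i=\frac{x_i-w_i}{\lambda g_{s_i}}\qquad\text{for }3\le i\le\min\{I,d-1\},$$
and $y_i=x_i$ for the other $i<d$. The event $I\ge i$ depends only on $x_{<i}$, so this is allowed. For $3\le i<d$, put $v_i=y_i$ if $i=I$, and $v_i=Nx_i-c_i$ otherwise. Then $v_i\in[0,1)$. Given $\ell$, each $v_i$ is an increasing affine function of $y_i$.

Partition $[0,1)$ into intervals of lengths $W(\alpha)/S_\ell$, indexed by the records of $\ell$. Let $\alpha=(r,t_{<r},\zeta)$ be the index of $Nx_2-c_2$, and let $v_2$ be its relative position.

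Let $B\ge J$ be an integer bounding all $|\zeta_k|$ in all chosen records. For a large integer $Q$, define offsets
$$o_2=\lfloor Qv_2\rfloor-j,\qquad o_{d-k}=\lfloor Qv_{d-k}\rfloor-\zeta_k\quad(1\le k\le n).$$
They lie in $\{-B,\dots,Q+B-1\}$. The *message* is $M=(\ell,o_2,\dots,o_{d-1})$, and its weight is
$$\pi_M=\frac{\nu_\ell A_\ell}{S_\ell Z\,(Q+2B)^{n+1}}.$$
These weights sum to at most one and tend to zero as $Q\to\infty$. So Lemma A.2 assigns them disjoint intervals $D_M\subset\mathbb R$. Let $y_d$ be the point of $D_M$ with relative position
$$\sum_{k<r}t_kN^{-k}+N^{-(r-1)}x_d.$$
This is affine in $x_d$, with coefficients depending on $x_{<d}$.

**Step 3: the backward layer.** Put $z_d=y_d$. From $y_d$ we read $M$ and the base-$N$ digits $t_1,t_2,\dots$ of the relative position. The first $r-1$ digits are those of $\alpha$, and $t_r=c_d$.

For $k=1,\dots,n$ in turn, put
$$\xi_k=Qv_{d-k}-o_{d-k},\qquad z_{d-k}=a_k\xi_k .$$
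Here $a_k=a(t_k)$ if none of $\xi_1,\dots,\xi_{k-1}$ lies in $[0,m)$, and $a_k=1/m$ otherwise. The function $a$ and the integer $m$ are those of the label $\ell$. Since $\lfloor\xi_k\rfloor=\zeta_k$, the coordinates $y_{>2}$ determine $\alpha$.

Given $(\ell,\alpha)$, the number $v_2$ is affine in $y_2$. Put $z_2=\tau(Qv_2-o_2)$. Since $\lfloor z_2/\tau\rfloor=j$, the coordinates $y_{>1}$ determine $j$.

Given $(\ell,j)$, the number $u_I$ is affine in $y_1$. Put $z_1=\tau(2Ju_I-J)$ if $I<d$, and $z_1=u_d$ if $I=d$. All coefficients depend only on later coordinates of $y$, so $y\mapsto z$ is a backward layer.

**Step 4: a pointwise bound.** Let $z_i'$ be the product of the two slopes applied to coordinate $i$, so that $q_F=\prod_i\varphi(z_i)z_i'$. Let $\Pi$ be the product of the slopes of $v_i$ in $x_i$ over $3\le i<d$. It equals $N^{n-1}/(\lambda g_{s_I})$ if $I<d$, and $N^n$ otherwise. Then
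$$\begin{aligned}
\varphi(z_d)z_d'&\ge(1-\varepsilon)\pi_MN^{-(r-1)},\\
\prod_{i=3}^{d-1}\varphi(z_i)z_i'&\ge\Pi\,Q^nN^{r-1}W(\alpha)\,\psi_\ell(c_d),\\
\varphi(z_2)z_2'&\ge\tau g_j\,QNS_\ell/W(\alpha),\\
\Pi\,\varphi(z_1)z_1'&\ge\Omega^2/(\tau g_jN\nu_\ell).
\end{aligned}$$
The second line uses $a_r=\kappa\psi_\ell(c_d)/(Hm)$ and $0\le a_r\xi_r\le\kappa$. For the fourth, the slope of $u_I$ in $x_1$ is $(2J)^{I-3}N\Omega/(\tau g_j)$. Also, $\varphi(z_1)\ge g_{s_I}$ if $I<d$, and $\varphi(z_1)\ge1/5$ if $I=d$.

Multiplying the four lines gives
$$q_F(x)\ge(1-\varepsilon)\Big(\frac Q{Q+2B}\Big)^{n+1}\frac{\Omega^2}{Z}\,\tilde p(x)\qquad\text{on }[0,1)^d .$$
Let $Q\to\infty$ and then $\varepsilon\to0$. Write $\log_+=\max\{\log,0\}$. Since $\log_+(p_N/\tilde p)\le(d+1)\log N$, Lemma A.1 yields
$$G_2(p)\le\int p_N\log_+\frac{p_N}{\tilde p}+\log Z+2\log\frac1\Omega+o(1)\tag{1}$$
as $N\to\infty$, uniformly in $w$.

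**Step 5: random windows.** Take the $w_i$ independent and uniform on $[-\lambda,1]$. For any $x_i\in[0,1)$, trial $i$ succeeds with probability $\beta$ over $(w_i,s_i)$.

On a window of length $\lambda$ along a line, with average $\bar p$ and oscillation $\operatorname{osc}$, we have
$$\int p_N\log_+(p_N/\bar p)\le\int p_N\operatorname{osc}/\bar p=\lambda\operatorname{osc}.$$
The supremum along a line is at most the mean plus the variation. Hence the jumps of $p_N$ along a line, including the two boundary jumps, sum on average to at most $3K+2$. Each jump lies in the window with probability at most $\lambda/(1+\lambda)$. Therefore
$$\mathbb E_w\int p_N\log_+\frac{p_N}{\tilde p}\le\sum_{i\ge3}(1-\beta)^{i-3}\frac{\lambda^2(3K+2)}{1+\lambda}=\frac{\lambda(3K+2)}{\bar g}.\tag{2}$$

Next put $f(x_{<d})=\int p_N\,dx_d+(C_0/n)\sup_{x_d}p_N$, so that $\int f\le1+C_0(1+K)/n$. If $I=d$, Lemma A.4 gives $A_\ell/S_\ell\le f+(1+C_0)/N$. If $I<d$, the same holds with $f$ replaced by its window average in $x_I$. That average has expectation $(1+\lambda)^{-1}\int f\,dx_I$.

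A label can occur only if, for each $3\le i<I$, the cell $c_i$ is not contained in $[w_i,w_i+\lambda g_{s_i})$. Over $(w_i,s_i)$, this has probability at most $1-\beta+1/N$. Summing over labels gives
$$\mathbb E_wZ\le\Big(\sum_{i=3}^{d-1}\beta(1-\beta)^{i-3}+5(1-\beta)^n\Big)\int f+o(1)\le(1+5e^{-n\beta})\int f+o(1).\tag{3}$$

Average (1) over $w$, apply Jensen's inequality to $\log Z$, and let $N\to\infty$. By (2) and (3),
$$G_2(p)\le\frac{\lambda(3K+2)}{\bar g}+5e^{-n\beta}+\frac{C_0(1+K)}n+2\log\frac1\Omega .$$
The first term is at most $CK(\log d)^2/d$. If $\lambda<1$, then $e^{-n\beta}\le1/d$. The case $\lambda=1$ occurs only for bounded $d$ and is absorbed in $C$. ∎

### A.3 Proof of Theorem 4.1

Along each line in direction $y_1$, the second layer has a Gaussian profile. For a rough target, the corresponding data points must mostly stay in one small cell. We show that the Jacobian of the first layer is then almost constant, so it cannot create that profile.

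The *density* of a set $E$ in an interval $Q$ means $|E\cap Q|/|Q|$.

**Lemma A.5.** (Slopes of Agreeing Lines) *Let $R$ be a dyadic interval and $N\ge2$. Let $L_s$, $s\in R$, be a measurable family of affine functions on $\mathbb R$, with slopes $k(s)$. For $c\in\{0,\dots,N-1\}$ put $E(y,c)=\{s:\lfloor NL_s(y)\rfloor=c\}$. Call $(Q,y,c)$ pure if $Q\subset R$ is dyadic and $E(y,c)$ has density at least $0.9$ in $Q$.*

*For each $y$, let $\mathcal B_y$ be a countable family of disjoint sets, depending measurably on $y$. Suppose each of them is contained in $Q\cap E(y,c)$ for some pure $(Q,y,c)$. Then*
$$\int\sum_{B\in\mathcal B_y}\inf_{m\in\mathbb R}\int_B|k(s)-m|\,ds\,dy\le\frac{C|R|\log N}{N}.$$

*Proof.* Say that $(Q',y',c')$ *serves* $(Q,y,c)$ if $Q\subset Q'$ and $E(y',c')$ has density at least $0.7$ in $Q$.

We claim that any family of pure triples inside a dyadic interval $R'$ is served by a countable subfamily of total length at most $\frac32|R'|$. Select one triple $(Q',y',c')$ for each maximal interval $Q'$ in the family. In the interval of an unserved triple inside $Q'$, the complement of $E(y',c')$ has density above $0.3$. These intervals therefore cover at most $|Q'|/3$. Repeat with the unserved triples. The intervals shrink strictly in each round, so every triple is eventually served. The lengths are bounded by a geometric series, which proves the claim.

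Apply the claim to all pure triples, and call the selected ones *anchors*. Assign each triple to an anchor $(Q_0,y_0,c_0)$ that serves it. For the triples with $|c-c_0|\le1$, take the constant function $L=c_0/N$, paired with $Q_0$.

Group the other triples of this anchor by the integer $i\ge1$ with $2^i\le|c-c_0|<2^{i+1}$. Apply the claim to each group inside $Q_0$. For each selected $(Q_1,y_1,c_1)$, pair $Q_1$ with the line $L$ through $(y_0,c_0/N)$ and $(y_1,c_1/N)$. Here $y_1\ne y_0$, because $E(y_0,c_0)$ and $E(y_1,c_1)$ intersect.

Suppose this selected triple serves $(Q,y,c)$ in its group. The three sets $E$ have densities at least $0.7,0.7,0.9$ in $Q$, so they share a point $s^*$. The values of $L_{s^*}$ show that
$$|y-y_0|\le\frac{2^{i+1}}{2^i-1}|y_1-y_0|\le4|y_1-y_0|.$$
The affine function $L_{s^*}-L$ lies in $[0,1/N)$ at $y_0$ and $y_1$, so its absolute value at $y$ is at most $5/N$. Hence $|L_s(y)-L(y)|\le6/N$ for all $s\in E(y,c)$.

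We have found pairs $(Q',L)$ of total length at most $C|R|\log N$. Every $B\in\mathcal B_y$ lies in $\{s\in Q':|L_s(y)-L(y)|\le6/N\}$ for one of them. For that $B$, take $m$ to be the slope $L'$. For every $s$,
$$\int|k(s)-L'|\,\mathbf 1\{|L_s(y)-L(y)|\le6/N\}\,dy\le12/N .$$
Integrate over $s\in Q'$ and sum over the pairs, using that the sets $B$ are disjoint. ∎

Consider a function $P:[0,1)^d\to\{1,2\}$ that is constant on cells of side $1/b$. For a cell $e$ of $x_{<d}$, the *row* $P_e$ is the resulting function of $x_d$, extended by zero to $\mathbb R$.

**Lemma A.6.** (Rows That Cannot Be Aligned) *If $b\ge Cd\log d$, there is such a $P$ with the following property. Let $e,e'$ be cells, let $A$ be an increasing affine map, and let $\kappa\ge0$. Unless $e=e'$ and $\sup_{[0,1]}|A(u)-u|\le9/b$,*
$$\big|\{u\in[0,1):\ \kappa P_{e'}(A(u))/P_e(u)\notin[3/4,4/3]\}\big|\ge1/16 .$$

*Proof.* Choose the values on cells independently and uniformly. By Hoeffding's inequality [6], each row takes both values on at least a quarter of $[0,1)$, except with probability $2e^{-b/8}$. At most one of $\kappa/2,\kappa,2\kappa$ lies in $[3/4,4/3]$. A quotient of $2$ or $1/2$ determines $P_e(u)$. So it suffices to show that $P_{e'}(A(u))\ne P_e(u)$ on measure at least $1/16$.

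Write $u=(j+\omega)/b$ and fix $\omega\in[0,1)$. Let $\pi(j)=\lfloor bA(u)\rfloor$, clipped to $\{-1,\dots,b\}$. There are at most $Cb^4$ such maps, since they are determined by the sign patterns of $O(b^2)$ affine functions of two parameters.

If $e=e'$, the set where $|A(u)-u|<1/b$ meets $[0,1]$ in an interval of length at most $1/4$. Hence $\pi(j)<j$ for at least $b/4$ indices, or $\pi(j)>j$ for at least $b/4$ indices. Reveal the row in increasing or decreasing order, respectively. If $e\ne e'$, reveal $P_{e'}$ first.

In each case, at least $b/4$ indices give a disagreement with conditional probability at least $1/2$. So there are at least $b/16$ disagreements, except with probability $e^{-b/32}$. Take a union bound over the at most $Cb^{2d+4}$ choices of $(e,e',\pi)$, and then integrate over $\omega$. ∎

*Proof of Theorem 4.1.* Let $b\ge C_1d\log d$ be a power of two, let $N=b/2^{15}$, and let $0<\theta\le1/2$. Take $P$ from Lemma A.6. Set $p=\theta P$ on $\{x_1<1/2\}$, and let $p$ be constant on the other half of the cube. Then $V_i(p)\le\theta b+2$. We prove that every two-layer flow satisfies
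$$\mathcal H:=\int(\sqrt p-\sqrt{q_F})^2\ge c\theta.\tag{4}$$
The theorem follows with the least admissible $b$ and $\theta=\min\{1/2,K/(2b)\}$.

We may assume $y_1=x_1$, by moving a constant affine map into $F_2$. Write $F_1(x)=(s,t)$, where $s=x_1$ and $t=(y_2,\dots,y_d)$. Let $\rho$ and $r$ be the densities of the images of $p$ and $q_F$ under $F_1$. Then $\mathcal H=\int(\sqrt\rho-\sqrt r)^2$. Since $F_2$ is a backward layer, $\log r(\cdot,t)$ is a quadratic polynomial for every $t$.

From now on $s\in[0,1/2)$, and all dyadic intervals lie in $[0,1/2)$. Given $(s,y_2,\dots,y_{i-1})$, the coordinate $x_i$ is an affine function of $y_i$, with some slope $k_i>0$. Put
$$\Lambda_i=\prod_{j=2}^ik_j\mathbf 1\{x_j\in[0,1)\}.$$
Then $\int\Lambda_i\,ds\,dy_2\cdots dy_i=1/2$, and $\rho=\theta P(x)\Lambda_d$.

**Step 1: the Jacobian is almost constant on blocks.** Fix $y_2,\dots,y_i$. Where $\Lambda_i>0$, give $s$ the *colour* $(\lfloor Nx_2\rfloor,\dots,\lfloor Nx_i\rfloor)$. For each colour, take the maximal dyadic intervals in which it has density at least $0.9$. The points of that colour in one such interval form an *$i$-block*. Distinct $i$-blocks are disjoint.

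Let $m_B$ be the lower median of $\Lambda_i$ on a block $B$. It minimizes $\int_B|\Lambda_i-m|$ over $m$. Define
$$\Psi_i=\int\sum_B\int_B|\Lambda_i-m_B|\,ds\,dy_2\cdots dy_i,\qquad\Psi_1=0 .$$
Each $i$-block $B'$ lies in an $(i-1)$-block $B$, and its interval lies in the interval $R$ of $B$. Moreover,
$$\int_{B'}|\Lambda_i-m_{B'}|\le\int_{B'}|\Lambda_{i-1}-m_B|\,k_i+m_B\inf_m\int_{B'}|k_i-m| .$$
Sum over $B'\subset B$ and integrate over $y_i$. The first term contributes at most $\int_B|\Lambda_{i-1}-m_B|$, because $\int k_i\mathbf 1\{x_i\in[0,1)\}\,dy_i=1$. By Lemma A.5, the second contributes at most $Cm_B|R|(\log N)/N$. Also $m_B|R|\le\frac{20}9\int_B\Lambda_{i-1}$. Thus $\Psi_i\le\Psi_{i-1}+C(\log N)/N$, and
$$\Psi_d\le Cd(\log N)/N.\tag{5}$$

**Step 2: leaving a cell changes the density.** Let $\nu$ be the probability measure with density $2\Lambda_d$. Under $\nu$, given $(s,y_2,\dots,y_{d-1})$, the variable $u=x_d$ is uniform.

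Replace $s$ by $s'$ while keeping $t$ fixed. The new $x_{<d}$ does not depend on $u$. The new $x_d$ is $A_{s'}(u)$, for an increasing affine map $A_{s'}$. Call $s'$ *close* if the new $x_{<d}$ lies in the same cell of side $1/b$ as the old one, and $\sup_{[0,1]}|A_{s'}(u)-u|\le9/b$. Otherwise call it *far*.

Measurable functions are approximately continuous almost everywhere. So, almost surely, the density of far points tends to zero in the dyadic intervals shrinking to $s$. In $[0,1/2)$ it is at least $1/2$. Hence there is a smallest dyadic $Q_0\ni s$ in which far points have density above $0.1$. This interval does not depend on $u$.

The quotient $\rho(s',t)/\rho(s,t)$ has the form in Lemma A.6. So the set of $s'$ for which it lies outside $[3/4,4/3]$ has expected density at least $1/160$ in $Q_0$. With probability at least $1/320$, this density is at least $1/320$.

From this event, remove the outcomes in which $u$ is within $9/b$ of a multiple of $1/N$. They have probability at most $18N/b<1/1000$. The remaining event $\mathcal W_0$ has $\nu(\mathcal W_0)\ge1/500$.

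**Step 3: good points.** Let $\eta=10^{-6}$, $c_\eta=(1-e^{-\eta/2})^2$ and $\delta=c_\eta/1000$. Call $(s,t)$ *matched* if $|\log(\rho/r)|\le\eta$. At unmatched points, $(\sqrt\rho-\sqrt r)^2\ge c_\eta\max\{\rho,r\}$. Call $(s,t)$ *good* if it is matched and
$$\int_Q(\sqrt\rho-\sqrt r)^2\,ds'\le\delta\int_Qr\,ds'\qquad\text{for every dyadic }Q\ni s.\tag{6}$$
The union of the maximal intervals violating (6), over all $t$, has $r$-mass at most $\mathcal H/\delta$. Its $\rho$-mass is therefore at most $2\mathcal H/\delta+2\mathcal H$. Since $2\Lambda_d\le2\rho/\theta$, the points that are not good have $\nu$-measure at most $C\mathcal H/\theta$.

Suppose that (4) fails for a small enough $c$. Then the set $\mathcal W$ of good points in $\mathcal W_0$ has $\nu(\mathcal W)\ge1/1000$.

**Step 4: a contradiction.** Call a dyadic interval *flat* if $\log r(\cdot,t)$ has oscillation at most $1/10$ on it. Fix $(s,t)\in\mathcal W$. By (6), unmatched points have density at most $e^{0.1}/1000<1/320$ in any flat interval containing $s$. At matched points of such an interval, $\rho(s',t)/\rho(s,t)\in[3/4,4/3]$. So $Q_0$ is not flat.

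Let $Q$ be the maximal flat interval containing $s$. Then $Q\subsetneq Q_0$, so close points have density at least $0.9$ in $Q$. They all have the colour of $s$. Hence they lie in one $d$-block $B$.

We use the Remez inequality [16] in the following form. If a polynomial of degree at most two has absolute value at most $a$ on a fraction $\kappa$ of an interval, then its absolute value is at most $(4/\kappa)^2a$ on the whole interval. The parent of $Q$ is not flat. So $\log r$ is within $2\eta$ of any given constant on at most $1/20$ of the parent, and hence on at most $1/10$ of $Q$.

Apply this to the constants $\log(\theta m_B)$ and $\log(2\theta m_B)$. At least half of $Q$ then consists of matched points of $B$ at which $|\log(\Lambda_d/m_B)|\ge\eta$. At these points $|\Lambda_d-m_B|\ge cr/\theta$. By (6), $\int_Q\rho\le4\int_Qr$. Since $Q$ is flat, we obtain
$$\int_{Q\cap B}|\Lambda_d-m_B|\ge\frac{c}{\theta}\int_Qr\ge\frac c4\int_Q\Lambda_d .$$

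For fixed $t$, distinct maximal flat intervals are disjoint, and those just considered cover the section of $\mathcal W$. Summing over them and integrating over $t$ gives $\Psi_d\ge c\,\nu(\mathcal W)/8$. This is a positive absolute constant. It contradicts (5) when $C_1$ is large, and (4) follows. ∎

*Proof of Corollary 1.* The densities in question are exactly the histograms of mesh $1/b$, and these have $V_i\le2b$. Apply Theorem 3.1, and (4) with $\theta=1/2$. ∎

### A.4 Proof of Theorem 5.1

A rescaling can be absorbed in the first layer, so assume that $p$ is supported in $[0,1)^d$. Fix $\varepsilon\in(0,1/4)$, and choose $\tau,J$ with $\Omega\ge1-\varepsilon$.

Write $Nx_i=c_i+v_i$ with $v_i\in[0,1)$, and put $\mathbf c=(c_1,\dots,c_{d-1})$ and $l=c_d$. Let $\pi_{\mathbf c}$ be the probability of $\mathbf c$, and let $\psi_{\mathbf c}(l)$ be the conditional probability of $l$. Cells of probability zero are ignored. For large $N$ all $\pi_{\mathbf c}$ are small, so Lemma A.2 gives disjoint boxes $D_{\mathbf c}\subset\mathbb R^{d-1}$.

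Let $j$ be the index of $v_1$ in the Gaussian partition, and let $\bar v_1$ be its relative position. Put $R=N+J$. For an integer $Q\ge R$, write $\lfloor Q^2v_{d-1}\rfloor=Qr_1+r_2$ with $0\le r_1,r_2<Q$. Define
$$A=r_2+j,\qquad B=r_1+l,\qquad e=\lfloor(r_1-j)/Q\rfloor\in\{-1,0,1\}.$$

**First layer.** Let $\iota$ be an injection of the pairs $(\mathbf c,A)$ into $\mathbb Z$. Change only the last coordinate, to
$$y_d=Nx_d+r_1+2Q\,\iota(\mathbf c,A).$$
Since $0\le Nx_d+r_1<2Q$, the value $y_d$ determines $(\mathbf c,A,B)$.

**Second layer.** Leave $y_d$ unchanged. Put $U=Q^2v_{d-1}+(Q-1)(A-B)$, which is affine in $x_{d-1}$ given $y_d$. Direct substitution gives
$$\lfloor U\rfloor+(Q-1)l=QA+(r_1-j).\tag{7}$$
In particular, $U\in[-QR,Q^2+QR)$. Map this interval affinely onto the last side of $D_{\mathbf c}$ to obtain coordinate $d-1$. For $1<i<d-1$, map $v_i$ affinely onto side $i$ of $D_{\mathbf c}$.

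The conditioner of coordinate $1$ sees $x_{d-1}$ and $y_d$. It therefore knows $r_1,r_2$, and hence $j,l,e$. Partition the first side of $D_{\mathbf c}$ into intervals indexed by $(l,e)$, of relative lengths $\psi_{\mathbf c}(l)\chi_e$, where $\chi_0=1-2\varepsilon$ and $\chi_{\pm1}=\varepsilon$. Map $\bar v_1$ affinely onto the interval $(l,e)$.

**Third layer.** The first $d-1$ coordinates now determine $(\mathbf c,l,e,U)$. By (7), they determine $A$ and $r_1-j$. Change only the last coordinate, to
$$z_d=\tau\big(y_d-2Q\,\iota(\mathbf c,A)-(r_1-j)-l\big)=\tau(j+v_d).$$

**The density.** The slopes applied to the first $d-1$ coordinates multiply to
$$|D_{\mathbf c}|\,N^{d-1}\,\frac{Q}{Q+2R}\,\frac{\Omega\,\psi_{\mathbf c}(l)\chi_e}{\tau g_j}.$$
Their Gaussian density is at least $(1-\varepsilon)\pi_{\mathbf c}/|D_{\mathbf c}|$. The last coordinate contributes at least $N\tau g_j$. Hence
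$$q_F(x)\ge(1-\varepsilon)^2\frac Q{Q+2R}\,\chi_e\,p_N(x).$$

If $e\ne0$, then $v_{d-1}$ is within $J/Q$ of $0$ or $1$. The probability of this under $p$ tends to zero as $Q\to\infty$. Therefore
$$G_3(p)\le D(p\|p_N)-2\log(1-\varepsilon)-\log(1-2\varepsilon).$$
Let $N\to\infty$ and then $\varepsilon\to0$ to obtain $G_3(p)=0$.

Bounded, compactly supported densities are dense in $L^1$ among all densities. Pinsker's inequality therefore gives the second assertion. ∎

*Proof of Corollary 2.* The two infima are at least $h(Y)$ and $h(Y\mid X)$, because a cross entropy bounds the corresponding entropy from above ([2]; see also [19, Theorems 2.1 and 2.2]).

Let $\bar X$ be a finite quantization of $X$. Each conditional density of $Y$ given $\bar X$ is bounded by a multiple of the density of $Y$, so it has finite entropy. Under the second hypothesis it lies in $\mathcal P_d(K)$, by convexity of $V_i$. The same holds for the density of $Y$.

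Apply Theorem 5.1 or Theorem 3.1 to each of these densities. Mutual information is the supremum over finite quantizations [2], so $\inf_{\bar X}h(Y\mid\bar X)=h(Y\mid X)$. Thus each infimum exceeds its entropy by $0$ when $T=3$, and by at most $CK(\log d)^2/d$ when $T=2$. Subtracting proves both claims. ∎
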